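# Carbon-Aware Workflow Scheduling with Fixed Mapping: Two Processors and Fixed-Size Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

When the supply of green power varies over time, the carbon cost of a workflow depends on when its tasks run. Schweisgut, Benoit, Robert and Meyerhenke studied how to minimize this cost under a deadline, for a given mapping and ordering of the tasks. They gave a polynomial algorithm for one processor, and proved strong NP-completeness when the number $P$ of processors is part of the input.

We treat the cases in between. The problem is NP-complete already for two identical processors without communications. For two heterogeneous processors with arbitrary dependencies and zero communication times, we give a fully polynomial-time approximation scheme. With communication times, no finite approximation ratio is achievable in polynomial time on two heterogeneous processors, unless $\mathsf P=\mathsf{NP}$.

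A small amount of extra speed removes this obstacle. Suppose that processors and links run $1+\varepsilon$ times faster at unchanged power. For every fixed $P$, communications included, we then find a schedule that costs no more than the original optimum, in time polynomial in the input size and $1/\varepsilon$. The exponent is $O(P^2)$, and this order is optimal under the Exponential Time Hypothesis.

## 1 Introduction

A computing center with a renewable energy supply can lower its emissions by postponing work until green power is available. For a workflow, the tasks cannot be postponed independently of each other. They are linked by dependencies, share a deadline, and draw on the same supply.

Schweisgut, Benoit, Robert and Meyerhenke [1] isolate this timing question. The processor of each task and the order on each processor and link are given, and only the start times remain to be chosen. The objective is the energy consumed above a piecewise constant green power budget. They prove that the problem is polynomial on one processor [1, Theorem 4.1] and strongly NP-complete on several [1, Theorem 4.3].

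These two theorems leave a gap. The abstract and introduction of [1] announce hardness from two processors on. However, the reduction uses one processor for each number of a 3-Partition instance, so it applies only when $P$ is part of the input. Moreover, no algorithm in [1] combines polynomial running time with a guarantee on the cost for $P\ge2$.

**Contributions.** We strengthen both theorems.

1. For two processors with zero communication times, we give a fully polynomial-time approximation scheme (FPTAS). The powers, the profile and the dependencies are arbitrary (Theorem 4.2).
2. We prove NP-completeness for exactly two identical processors without communications (Theorem 4.5). For no fixed $P$ is the problem strongly NP-hard, unless $\mathsf P=\mathsf{NP}$ (Section 4.1).
3. For two heterogeneous processors with communication times, we prove that deciding whether the optimum is zero is NP-complete, even if the links consume no power (Theorem 4.6).
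4. For every fixed $P$, with communications, we reach the optimal cost in fully polynomial time if processors and links are $1+\varepsilon$ times faster at unchanged power (Theorem 5.1). Under the Exponential Time Hypothesis (ETH), the order of the exponent cannot be improved (Theorem 5.2).

Without extra speed, and assuming $\mathsf P\ne\mathsf{NP}$, the resulting classification is as follows. The last row combines known results with Section 4.1.

| Platform | Exact solution | Polynomial-time approximation |
|---|---|---|
| $P=1$ | polynomial [1] | exact [1] |
| $P=2$, zero communication times | **weakly NP-hard** | **FPTAS** |
| $P=2$, with communication times | **weakly NP-hard** | **no finite ratio** |
| fixed $P\ge3$ | weakly NP-hard, from [3, 4] | no finite ratio, from [3, 4] |

**Outline.** Section 2 reviews earlier work, and Section 3 recalls the model. Section 4 establishes the classification. Section 5 covers speed augmentation, and Section 6 concludes. One structural lemma and the three reductions are proved in the appendix.

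## 2 Related Work

The closest work is [1], together with its sequel [2]. In the sequel, the scheduler also chooses the mapping and the ordering, and no constant-factor approximation exists even on one processor, unless $\mathsf P=\mathsf{NP}$. Fang et al. [5] prove a similar result for time-of-use tariffs. Chen et al. [6] prove inapproximability for carbon-aware scheduling on two edge servers. These hardness results rely on the choice of an order or an assignment, so they do not apply when both are fixed. Bredereck et al. [7] study a different model, with execution windows and a battery. For a constant budget, our objective is the total overload cost of resource leveling, see Bendotti et al. [8].

A fixed ordering divides the tasks into chains, and scheduling a few chains is a classical topic. The geometric method of Akers [9] for two jobs has been extended to machine unavailability [10]. An FPTAS is known for two chains and sums of nondecreasing functions of the completion times [11]. For precedence constraints of bounded width, Servakh's pseudo-polynomial algorithm (described in [4]) and the FPTAS of Günther et al. [12] minimize the makespan. The carbon cost differs from these objectives in two ways: it depends on which tasks overlap, and it can increase when a task runs earlier.

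Agnetis et al. [3] and van Bevern et al. [4, Theorem 2.1] show that minimizing the makespan of three chains on two identical machines is NP-hard. Place each chain on its own processor, with idle power 0 and working power 1, and let the budget be 2 throughout. A schedule has cost zero exactly when at most two tasks run at any time, that is, when it fits on two machines. This gives the hardness in the last row of the table. The argument does not extend to two processors.

We borrow several techniques. Shifting blocks of consecutive tasks comes from [1, Lemma 4.2]. Dividing a schedule at the points where both chains are between tasks is in the spirit of [9]. Geometric cost thresholds located by bisection appear in Halman et al. [13], and rounding in a constrained shortest path problem appears in Hassin [14]. The proof of Theorem 5.2 encodes vertices as delays and repeats a test until the delays stabilize, following [4], which builds on Bodlaender and Fellows [15].

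To the best of our knowledge, neither the complexity of the two-processor case nor the guarantees of Theorems 4.2 and 5.1 were known.

## 3 Framework

We use the model of [1]. All input numbers are nonnegative integers, written in binary unless stated otherwise.

**Platform and application.** A workflow is a DAG $G=(V,E,\omega,c)$ whose tasks are mapped to processors $p_1,\dots,p_P$. Task $v$ runs for $\omega(v)\ge1$ time units without interruption. An edge $(u,v)$ between different processors is a message of duration $c(u,v)\ge0$. Each ordered pair of processors has its own link. Every processor and link handles its tasks or messages one at a time, in a prescribed order.

**Communication-enhanced DAG.** Each message becomes a task on its link, and the prescribed orders become edges. We then delete each task of length zero and join its predecessors to its successors. This changes neither feasibility nor cost, since the task can be reinserted when its last predecessor ends. The result is a DAG $G_c=(V_c,E_c,\omega)$ with $N$ tasks.

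A *resource* is a processor or link that carries a task of $V_c$. The tasks of each resource form a chain. The number $m$ of resources is at most $P^2$, and at most $P$ if $c\equiv0$.

**Power profile.** The horizon $[0,T[$ consists of intervals $I_1,\dots,I_J$. Interval $I_j$ has length $\ell_j\ge1$ and green budget $\mathcal G_j$. The set of interval endpoints is $\mathcal E$. Each processor or link $i$ always draws power $\mathcal P^i_{\rm idle}$, and draws $\mathcal P^i_{\rm work}$ in addition while active.

**Carbon cost.** When the set of active resources is $A$, the cost per time unit in $I_j$ is the *rate*
$$r_j(A)=\max\Big(\sum_i\mathcal P^i_{\rm idle}+\sum_{i\in A}\mathcal P^i_{\rm work}-\mathcal G_j,\;0\Big).$$
The carbon cost $\mathcal{CC}$ is the integral of the rate over the horizon. Our algorithms use only that the rates are nonnegative integers and are nondecreasing in $A$. They therefore also allow a different carbon intensity in each interval.

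**Optimization problem.** A schedule assigns integer start times $\sigma(v)\ge0$ such that $\sigma(v)+\omega(v)\le T$ for all $v$, and $\sigma(u)+\omega(u)\le\sigma(v)$ for all $(u,v)\in E_c$. We assume that a schedule exists, which can be tested by starting every task as early as possible. The minimum cost is $\mathcal{CC}^*$. The decision problem asks whether $\mathcal{CC}^*\le C$. It belongs to NP, because the rate of a schedule is constant on each of at most $2N+J$ segments.

## 4 Complexity Results

We first give a basic dynamic program (DP), then use it to build the FPTAS for two processors. We then show that exact optimization is hard on two processors, and that the FPTAS does not extend to positive communication times.

### 4.1 Pseudo-polynomial DP algorithm for a fixed number of processors

The following is a routine adaptation of the DP for bounded width described in [4].

**Lemma 4.1.** *Let $\Theta\supseteq\mathcal E$ be a set of integers in $[0,T]$. With $(N|\Theta|)^{O(m)}$ arithmetic operations, one can find a cheapest schedule whose tasks all start and end in $\Theta$, or report that there is none.*

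*Proof.* Write $\Theta=\{\theta_0<\dots<\theta_q\}$. A state at time $\theta_k$ records, for each resource, how many of its tasks started before $\theta_k$ and when the last of them ends. This determines which tasks are complete at $\theta_k$.

A transition selects the resources that start their next task at $\theta_k$. It is allowed if each such task ends in $\Theta$ and has all its predecessors complete. The rate is then constant on $[\theta_k,\theta_{k+1}[$, which gives the cost of the transition.

The schedules in question are the paths from the initial state to a state at $\theta_q=T$ in which all tasks have started. There are $(N|\Theta|)^{O(m)}$ states, each with at most $2^m$ transitions, and we compute a shortest path. ∎

With $\Theta=\{0,\dots,T\}$, this is a pseudo-polynomial algorithm for each fixed $P$. Hence the strong NP-completeness proved in [1] cannot hold for a fixed $P$, unless $\mathsf P=\mathsf{NP}$.

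### 4.2 Approximation scheme for two processors

**Theorem 4.2.** *Let $P=2$ and $c\equiv0$, with arbitrary dependencies, powers and profile. For every rational $0<\varepsilon\le1$, a schedule of cost at most $(1+\varepsilon)\mathcal{CC}^*$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Replace every rate $r_j(A)$ by $r_j(A)-r_j(\emptyset)$. This subtracts the same nonnegative constant from the cost of every schedule, so it suffices to approximate the new cost. From now on, rates are nonnegative and time during which both processors are idle is free.

*Subproblems.* A *cut* is a set of tasks that is closed under predecessors. It consists of a prefix of each chain, so there are $O(N^2)$ cuts.

For cuts $s\subsetneq s'$ and integers $t,t'\in[0,T]$, let $\mathit{Opt}(s,s',t,t')$ be the minimum cost of scheduling the tasks of $s'\setminus s$ within $[t,t']$. The value is $\infty$ if this is impossible. Such a schedule can be appended to any schedule of $s$ within $[0,t]$, and the costs add up.

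We single out two kinds of schedules of $s'\setminus s$. A schedule *splits* at an integer $\theta$ if each task either ends by $\theta$ or starts at $\theta$ or later, and both cases occur. The tasks that end by $\theta$, together with $s$, then form a cut strictly between $s$ and $s'$.

For the second kind, let $\pi(v)$ be the total length of the tasks of $s'\setminus s$ that precede $v$ on its processor. Let $W_1$ and $W_2$ be the total lengths of the tasks of $s'\setminus s$ on $p_1$ and $p_2$. Put $\Pi=\{\pi(v):v\in s'\setminus s\}\cup\{W_1,W_2\}$ and
$$\Theta=[t,t']\cap\big\{e+x-x'+y:\ e\in\mathcal E\cup\{t,t'\},\ x,x'\in\Pi,\ y\in\{0,\pm(W_1-W_2)\}\big\}.$$
A schedule is *anchored* if all its tasks start and end in $\Theta$. The next lemma is proved in Appendix A.1.

**Lemma 4.3.** *If $\mathit{Opt}(s,s',t,t')$ is finite, it is attained by a schedule that splits or is anchored.*

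Let $R(s,s',t,t')$ be the minimum cost of an anchored schedule, or $\infty$ if there is none. Since $|\Theta|=O(N^2J)$, we can compute $R$ in polynomial time by applying Lemma 4.1 to the tasks of $s'\setminus s$ and the horizon $[t,t']$.

*Algorithm.* Let $\eta=\varepsilon/(2N)$ and $U=2+T\max_{j,A}r_j(A)$. Every schedule of a cut costs at most $U$. The *thresholds* are
$$\Lambda=\{0\}\cup\{(1+\eta)^i:\ 0\le i\le\lceil\log_{1+\eta}U\rceil\}.$$

For each cut $s$, we compute a list $L(s)$ of *labels* $(t,\kappa)$. Each label is stored with a schedule of $s$ within $[0,t]$ of cost $\kappa$. We set $L(\emptyset)=\{(0,0)\}$ and process the other cuts $s'$ by increasing size. Define
$$\Phi_{s'}(t')=\min\big\{\kappa+R(s,s',t,t'):\ s\subsetneq s',\ (t,\kappa)\in L(s)\big\}.$$
A finite value of $\Phi_{s'}(t')$ is the cost of an actual schedule of $s'$ within $[0,t']$, so it is at most $U$. Also, $\Phi_{s'}(0)=\infty$.

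For each $\lambda\in\Lambda$ with $\Phi_{s'}(T)\le\lambda$, we bisect $[0,T]$. We keep a left endpoint with value above $\lambda$ and a right endpoint with value at most $\lambda$. This yields an integer $t^*$ with
$$\Phi_{s'}(t^*)\le\lambda<\Phi_{s'}(t^*-1),\tag{1}$$
whether or not $\Phi_{s'}$ is monotone. We add $(t^*,\Phi_{s'}(t^*))$ to $L(s')$. At the end, we return a cheapest schedule stored in $L(V_c)$.

Each list has at most $|\Lambda|=O(N\varepsilon^{-1}\log U)$ labels. The algorithm thus evaluates $R$ at most $O(N^4|\Lambda|^2\log(T+1))$ times, which gives the claimed running time.

*Guarantee.* Consider cuts $s\subsetneq s'$ and a label $(t,\kappa)\in L(s)$. Put $k=|s'\setminus s|$ and $F(t')=\kappa+\mathit{Opt}(s,s',t,t')$. We claim that, whenever $F(t')$ is finite:

- (a) $\Phi_{s'}(t')\le(1+\eta)^{k-1}F(t')$;
- (b) $L(s')$ contains a label $(t^*,\kappa^*)$ with $t^*\le t'$ and $\kappa^*\le(1+\eta)^kF(t')$.

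We prove both statements, for all $s$, $s'$, labels and $t'$, by induction on $k$.

For (a), take the schedule given by Lemma 4.3. If it is anchored, then $\Phi_{s'}(t')\le F(t')$. This covers $k=1$, since a single task cannot split.

Otherwise it splits at some $\theta$, with intermediate cut $s''$. Let the two parts have $k_1,k_2<k$ tasks and costs $\kappa_1,\kappa_2$. By (b) for $(s,s'')$, there is a label $(t'',\kappa'')\in L(s'')$ with $t''\le\theta$ and $\kappa''\le(1+\eta)^{k_1}(\kappa+\kappa_1)$. The second part lies within $[t'',t']$, so (a) for $(s'',s')$ gives
$$\Phi_{s'}(t')\le(1+\eta)^{k_2-1}(\kappa''+\kappa_2)\le(1+\eta)^{k-1}(\kappa+\kappa_1+\kappa_2)=(1+\eta)^{k-1}F(t').$$

For (b), let $Y=\min\{U,(1+\eta)^{k-1}F(t')\}$, and let $\lambda$ be the smallest threshold with $\lambda\ge Y$. Since $Y=0$ or $Y\ge1$, we have $\lambda\le(1+\eta)Y$.

The function $F$ is nonincreasing because idle time is free. By (a), we therefore have $\Phi_{s'}(\tau)\le Y\le\lambda$ for *every* integer $\tau\in[t',T]$. Hence the bisection for $\lambda$ is performed, and (1) forces $t^*-1<t'$. The resulting label satisfies (b).

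Finally, apply (b) with $s=\emptyset$, $s'=V_c$ and $t'=T$. The ratio is at most $(1+\eta)^N\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

**Corollary 4.4.** *For $P=2$ and $c\equiv0$, one can decide whether $\mathcal{CC}^*\le C$ in time polynomial in the input size and $C$. In particular, the existence of a zero-cost schedule can be decided in polynomial time.*

*Proof.* Take $\varepsilon=1/(C+1)$. If $\mathcal{CC}^*\le C$, the returned cost is an integer smaller than $C+1$. ∎

### 4.3 NP-completeness of the two-processor case

**Theorem 4.5.** *The decision problem is NP-complete for $P=2$. This holds even if both processors have idle power 0 and working power 1, all budgets are 1 or 2, and the only edges are those expressing the order on each processor.*

The proof, in Appendix A.2, is a reduction from Subset Sum. Each number $a_i$ gets a short window of budget 2, in which one of two tasks can run in parallel with the other processor. Choosing the longer task saves $2a_i$ additional time units and costs $a_i$.

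### 4.4 Inapproximability with communication times

**Theorem 4.6.** *For $P=2$ with communication times, deciding whether $\mathcal{CC}^*=0$ is NP-complete. This holds even if the processors have working powers 1 and 2 and all other powers are zero. Hence no polynomial-time algorithm has a finite approximation ratio in this case, unless $\mathsf P=\mathsf{NP}$.*

The proof, in Appendix A.3, is a reduction from Partition. Two paths of $G_c$ take turns on the processors and links, and each accumulates its own delay. Every number of the instance must be added to one of the two delays.

## 5 Algorithms with Speed Augmentation

The inapproximability results above depend on exact task lengths. We now relax these lengths slightly. A *schedule at speed $1+\varepsilon$* may have rational start times, and it executes each $v\in V_c$, messages included, in time $\omega(v)/(1+\varepsilon)$. The powers, the profile and the deadline do not change. We still write $\mathcal{CC}^*$ for the optimum at speed 1.

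### 5.1 Optimal cost for a fixed number of processors

**Theorem 5.1.** *For every instance with $m$ resources and every rational $0<\varepsilon\le1$, a schedule at speed $1+\varepsilon$ of cost at most $\mathcal{CC}^*$ can be computed with $((N+J)/\varepsilon)^{O(m)}$ arithmetic operations on numbers of polynomial length. The exponent is $O(P^2)$ in general, and $O(P)$ if $c\equiv0$.*

*Proof.* We round the progress of each task relative to its own length, and the time used in each interval relative to the length of that interval. Rounding leaves some time unused. We cannot insert this as idle time, since tasks may be in progress. Instead, we add it to the part of the interval with the lowest rate.

*Plans.* Let $M=2N+J$ and $Q=\lceil3M/\varepsilon\rceil$. A *quantum* of task $v$ has length $q_v=\omega(v)/(Q+M)$.

A *step* consists of a set $S$ of tasks and an integer $k_v\in\{0,\dots,Q\}$ for each $v\in S$. Its *length* is $\lambda=\max_{v\in S}k_vq_v$, or 0 if $S$ is empty. A *plan* is a sequence of steps, divided into $J$ nonempty consecutive *phases*, such that:

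1. each task $v$ belongs to a run of consecutive steps and to no other step, and its numbers $k_v$ sum to $Q$;
2. for each $(u,v)\in E_c$, all steps containing $u$ precede all steps containing $v$;
3. the steps of phase $j$ satisfy $\sum\lceil\lambda Q/\ell_j\rceil\le Q+M$.

The rate $r$ of a step in phase $j$ is $r_j(A)$, where $A$ is the set of resources of its tasks. Let $\rho_j$ be the smallest rate in phase $j$. The *value* of the plan is
$$\sum_{j=1}^J\Big(\rho_j\ell_j+\sum_{\text{steps of phase }j}(r-\rho_j)\lambda\Big).\tag{2}$$

*Some plan has value at most $\mathcal{CC}^*$.* Divide an optimal schedule at all start times, end times and points of $\mathcal E$. This gives at most $M$ segments. Turn each segment, of length $\lambda^*$, into a step whose set $S$ contains the tasks running in it. The segments of $I_j$ form phase $j$.

For each task $v$, the numbers $\lfloor\lambda^*/q_v\rfloor$ over its segments sum to at least $(Q+M)-M=Q$. We can therefore choose integers $0\le k_v\le\lfloor\lambda^*/q_v\rfloor$ that sum to $Q$. Conditions 1 and 2 hold.

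Every step has $\lambda\le\lambda^*$, and the lengths $\lambda^*$ in phase $j$ sum to $\ell_j$. This gives condition 3. With $\lambda^*$ in place of $\lambda$, expression (2) equals $\mathcal{CC}^*$. Since $r-\rho_j\ge0$, the value of the plan is no larger.

*Every plan yields a schedule of cost at most its value.* Put $\gamma=Q/(Q+M)$ and give each step the duration $\gamma\lambda$. By condition 3, the durations in phase $j$ sum to at most $\ell_j$. Add the remainder to one step of rate $\rho_j$, so that phase $j$ fills $I_j$ exactly.

The steps of task $v$ now form a time window of length at least $\gamma Qq_v=\gamma^2\omega(v)$. By condition 2, these windows respect all precedence constraints. Since
$$\gamma^{-2}\le(1+\varepsilon/3)^2\le1+\varepsilon,$$
task $v$ fits into its window at speed $1+\varepsilon$. We start it at the beginning of the window.

If each task stayed active during its whole window, the cost in $I_j$ would be $\rho_j\ell_j+\sum(r-\rho_j)\gamma\lambda$. This is at most the $j$-th term of (2). Ending tasks earlier cannot raise any rate.

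*Finding a plan of minimum value.* We solve a shortest path problem. A node records:

- the current phase $j$ and a guess $\rho$ for $\rho_j$, among at most $2^m$ values;
- whether a step of rate $\rho$ has occurred in this phase;
- the partial sum in condition 3;
- for each resource, the number of closed tasks, whether the next task is open, and how many quanta that task has received.

There are four kinds of arcs.

- Open a task whose predecessors are all closed, at weight 0.
- Close a task that has received $Q$ quanta, at weight 0.
- Perform a step whose set $S$ consists of all open tasks, at weight $(r-\rho)\lambda$. This requires that $r\ge\rho$, that no task exceeds $Q$ quanta, and that the partial sum stays at most $Q+M$.
- End the phase, at weight $\rho\ell_j$, provided a step of rate $\rho$ has occurred. If $j<J$, the next phase begins with a new guess, and the flag and the partial sum are reset.

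Consider the paths that start phase 1, with any guess, before any task is opened, and that end phase $J$ with all tasks closed. Each describes a plan whose value is the weight of the path, and each plan arises in this way. All weights are nonnegative. The graph has $O\big(J2^m(Q+M)((N+1)(Q+2))^m\big)$ nodes, each with $O((Q+1)^m)$ outgoing arcs. As $Q=O((N+J)/\varepsilon)$, the bound follows. ∎

### 5.2 Optimality of the exponent

**Theorem 5.2.** *Assume ETH. Let $f$ be any computable function, and let $L$ be the size of the instance with all numbers written in unary. No algorithm finds a schedule at speed $1+\varepsilon$ of cost at most $\mathcal{CC}^*$*

1. *in time $f(P)(L/\varepsilon)^{o(P)}$, even for identical processors with no edges between them; or*
2. *in time $f(P)(L/\varepsilon)^{o(P^2)}$, when communication times are allowed.*

*The same holds for exact algorithms at speed 1, with $L$ in place of $L/\varepsilon$.*

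The proof, in Appendix A.4, is a reduction from Dominating Set.

## 6 Conclusions

Without communication times, carbon-aware scheduling with a fixed mapping and ordering has three regimes. It is polynomial on one processor, NP-hard with an FPTAS on two, and NP-hard to approximate on three. With communication times, the last regime already begins at two heterogeneous processors. On every platform of fixed size, an arbitrarily small speedup at unchanged power suffices to match the optimal cost in polynomial time.

Our running times are polynomials of high degree, and we have not evaluated the algorithms experimentally. Reducing these degrees is a natural next step. We also leave open the approximability for two *identical* processors whose links take time but consume no power.

## A Appendix

### A.1 Proof of Lemma 4.3

Among the optimal schedules, take one, $\sigma$, with the smallest sum of start times. Suppose that it does not split. We show that it is anchored.

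An *event* is the start or end of a task. If both processors have an event at time $\theta$, then no task runs across $\theta$. Since $\sigma$ does not split, all tasks lie on the same side of $\theta$. So events on different processors can coincide in only two ways: both first tasks start together, or both last tasks end together.

A *block* is a maximal sequence of tasks on one processor with no idle time between them. Join the two first blocks if they start together, and the two last blocks if they end together. A *group* is a connected component under these joins.

**Every group has a block that starts or ends in $\mathcal E\cup\{t,t'\}$.** Suppose that some group has none. Call the endpoints of its blocks *moving*. Call the endpoints of all other blocks, and the points of $\mathcal E\cup\{t,t'\}$, *fixed*. No moving point equals a fixed point. As all these points are integers, moving and fixed points are at distance at least 1.

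Shift the group by $\delta\in[-1,1]$. It stays within $[t,t']$. Every precedence constraint between a shifted and an unshifted task has slack at least 1. On the same processor, this is because the tasks lie in different blocks. On different processors, zero slack would make an end coincide with a start, which was excluded above. So all constraints remain satisfied.

No moving point passes a fixed point during the shift. The cost is a sum, over the segments between consecutive points, of a constant rate times the segment length. It is therefore affine in $\delta$ on $[-1,1]$. Both $\delta=-1$ and $\delta=1$ give integer schedules, so optimality makes this affine function constant. The shift by $-1$ is then optimal and has a smaller sum of start times, a contradiction.

**All events lie in $\Theta$.** The *offset* $\sigma(v)-\pi(v)$ is constant on each block. Each event of a block with offset $d$ has the form $d+x$ with $x\in\Pi$. In particular, a block that starts or ends at $e\in\mathcal E\cup\{t,t'\}$ has offset $e-x'$ for some $x'\in\Pi$.

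Joined first blocks have equal offsets. The offsets of joined last blocks differ by $\pm(W_1-W_2)$. A simple path within a group uses each join at most once. Hence every offset has the form $e-x'+y$ with $y\in\{0,\pm(W_1-W_2)\}$, and every event belongs to $\Theta$. ∎

### A.2 Proof of Theorem 4.5

We reduce from Subset Sum [16]. We are given positive integers $a_1,\dots,a_n$ with sum $A$, and a target $1\le B\le A$. The question is whether $\sum_{i\in S}a_i=B$ for some set $S$. Put
$$K_i=3A(n+i),\qquad K=\sum_iK_i,\qquad Q=2K+2A.$$
The instance is as follows.

- Processor $p_1$ runs $z_1,\dots,z_n$, each of length $4Q$.
- Processor $p_2$ runs $x_1,y_1,\dots,x_n,y_n$, with $\omega(x_i)=K_i$ and $\omega(y_i)=K_i+2a_i$. Their total length is $Q$.
- The deadline is $T=4nQ+Q-(K+2B)$.
- *Window* $i$ starts at $(4i-2)Q$ and has length $K_i+a_i$. The budget is 2 in the windows and 1 elsewhere.
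- The cost bound is $C=B$.

Both processors have working power 1, and all idle powers are 0. The cost of a schedule is thus the time outside the windows during which both processors are active.

Processor $p_1$ is idle for $Q-K-2B$ time units, which is positive and less than $Q$. In every schedule, $z_i$ therefore runs throughout the *core* $[(4i-3)Q,4iQ[$. The cores are disjoint. Windows and tasks of $p_2$ have length at most $Q$, so any task of $p_2$ that meets window $i$ lies inside core $i$.

**From a subset to a schedule.** Let $\sum_{i\in S}a_i=B$. Starting at time 0, execute the following tasks back to back for $i=1,\dots,n$: first $x_i$ and then $z_i$ if $i\in S$, and first $z_i$ and then $y_i$ otherwise. The omitted tasks have total length $K+2B$, so this sequence ends at $T$.

Start the omitted task of pair $i$ at the beginning of window $i$. It runs during $z_i$, so the order on $p_2$ is respected. It exceeds the window by $a_i$ if $i\in S$, and fits inside it otherwise. The cost is $B$.

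**From a schedule to a subset.** Consider a schedule of cost at most $B$. Let $h_i$ be the total length of the tasks of $p_2$ that meet window $i$. These tasks run in parallel with $z_i$, so
$$\sum_i\max(h_i-K_i-a_i,\,0)\le B.\tag{3}$$

Let $o_i\le\min(h_i,K_i+a_i)$ be the time in window $i$ during which both processors are active. The total work exceeds $T$ by $K+2B$, so both processors are active together for at least that long. At most $B$ of this time lies outside the windows. Hence
$$\sum_io_i\ge K+B.\tag{4}$$

By (4), the nonnegative numbers $K_i+a_i-o_i$ sum to at most $A-B$. Together with (3), this gives
$$K_i-A<h_i\le K_i+2A.$$

So at least one task of $p_2$ meets window $i$. Any two have total length at least $6A(n+1)>K_i+2A$, so exactly one does. A task with index above $i$ has length at least $K_i+3A$. A task with index below $i$ has length at most $K_i-A$. The task is therefore $x_i$ or $y_i$.

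Let $S$ be the set of indices for which it is $y_i$. Inequality (3) gives $\sum_{i\in S}a_i\le B$. Since $o_i\le K_i$ for $i\notin S$, inequality (4) gives $\sum_{i\in S}a_i\ge B$. ∎

### A.3 Proof of Theorem 4.6

We reduce from Partition [16]. We are given positive integers $a_1,\dots,a_n$ with sum $2B$, and ask for a subset with sum $B$. Processor $p_1$ has working power 1, processor $p_2$ has working power 2, and all other powers are zero.

Round $i$ begins at time $10(i-1)B$. *Local times* are measured from the beginning of the round, in units of $B$. We build two paths $X$ and $Y$. For $1\le i\le n$, round $i$ contains the following operations. Each is as long as its nominal interval, which is given in local time.

| Path $X$ | Resource | Nominal | Path $Y$ | Resource | Nominal |
|---|---|---|---|---|---|
| $x_i$ | $p_1$ | $[0,2]$ | $y_i$ | $p_2$ | $[0,1]$ |
| $x_i'$ | $p_1$ | $[2,4]$ | $(y_i,y_i')$ | link $2\to1$ | $[1,5]$ |
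| $(x_i',x_i'')$ | link $1\to2$ | $[4,8]$ | $y_i'$ | $p_1$ | $[5,7]$ |
| $x_i''$ | $p_2$ | $[8,9]$ | $y_i''$ | $p_1$ | $[7,9]$ |
| $(x_i'',x_{i+1})$ | link $2\to1$ | $[9,10]$ | $(y_i'',y_{i+1})$ | link $1\to2$ | $[9,10]$ |

The paths end with tasks $x_{n+1}$ on $p_1$ and $y_{n+1}$ on $p_2$, both with nominal interval $[0,1]$ in round $n+1$. The deadline is $T=(10n+2)B$.

For $i\le n$, we add a task $z_i$ of length $a_i$ on $p_2$, and zero-length messages $(x_i,z_i)$ and $(z_i,y_i'')$. Each resource handles the rounds in order. Within round $i$, the orders are:

- on $p_1$: $x_i,\ x_i',\ y_i',\ y_i''$;
- on $p_2$: $y_i,\ z_i,\ x_i''$;
- on link $1\to2$: $(x_i,z_i),\ (x_i',x_i''),\ (y_i'',y_{i+1})$;
- on link $2\to1$: $(y_i,y_i'),\ (z_i,y_i''),\ (x_i'',x_{i+1})$.

In each round $i\le n$, the budget is 2 on the local intervals $[2,4[$ and $[6,8[$, and 1 on $[4,6[$. It is 3 at all other times.

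The instance always has a schedule: run both paths at their nominal times, start $z_i$ at local time 2, and place its two messages at local times 2 and 7. Each path has length $T-B$. In every schedule, each operation of a path is therefore delayed from its nominal interval by between 0 and 1 local units.

**From a zero-cost schedule to a partition.** Task $z_i$ runs after $x_i$ and before $y_i''$, hence within the local interval $[2,8]$. The budget there is at most 2, so $z_i$ overlaps no task of $p_1$. The gap between $x_i'$ and $y_i'$ lies within $[4,6]$, where the budget is too small for $p_2$.

Hence $z_i$ runs either between $x_i$ and $x_i'$, or between $y_i'$ and $y_i''$. It creates a gap of length at least $a_i$ in the corresponding path. The gaps in each path total at most $B$. The two classes of numbers thus both have sum exactly $B$.

**From a partition to a zero-cost schedule.** Let $\sum_{i\in S}a_i=B$. Insert $z_i$ between $x_i$ and $x_i'$ if $i\in S$, and between $y_i'$ and $y_i''$ otherwise. Run both extended paths from time 0 without waiting. Both end at $T$, and all delays are between 0 and 1 local units.

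On each resource, the nominal intervals of $X$ and $Y$ are at least one local unit apart, so their order is preserved. Task $z_i$ runs within $[2,3]$ or within $[7,8]$. It thus follows $x_i$ and $y_i$, and precedes $y_i''$ and $x_i''$.

Place the message $(x_i,z_i)$ at the end of $x_i$, which is in $[2,3]$. The previous message on its link, if any, ends by local time 1, and the next starts at 4 or later. Place $(z_i,y_i'')$ at the start of $y_i''$, which is in $[7,8]$. The previous message on its link ends by 6, and the next starts at 9 or later. The schedule is therefore valid.

During $[2,8[$, processor $p_2$ runs only $z_i$, and does so where the budget is 2. While $z_i$ runs, the other path has no task on $p_1$. Indeed, $Y$ uses $p_1$ only within $[5,10]$, and $X$ only within $[0,5]$. The budget is never exceeded.

Finally, an algorithm with a finite approximation ratio returns cost zero whenever the optimum is zero, so it would decide Partition. ∎

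### A.4 Proof of Theorem 5.2

Under ETH, there is no computable $f$ for which one can decide in time $f(k)h^{o(k)}$ whether a graph on $h$ vertices has a dominating set of size at most $k$ [17]. Take a graph on $\{1,\dots,h\}$ and $1\le k\le h$.

**Construction without communications.** There are $k(h+1)+1$ consecutive rounds, each with one *check* for every vertex. Number all checks $i=1,\dots,H$, and put
$$K=H+2,\quad D=(h+1)K,\quad t_i=(i+1)D,\quad W=(H+2)D,\quad T=W+D.$$
We use $k$ processors with idle power 0 and working power 1. The budget is $k-1$ on each interval $[t_i,t_i+1[$, and $k$ elsewhere.

All processors carry the same sequence of task lengths. We obtain it by dividing $[0,W]$ at the points
$$x(i,u)=t_i-uK-i,$$
for every check $i$ and every vertex $u$ that dominates (equals or is adjacent to) the vertex of check $i$. Note that
$$t_i-D+2\le x(i,u)\le t_i-K-1.\tag{5}$$
Put $\varepsilon=1/T$. Both $L$ and $1/\varepsilon$ are polynomial in $h$.

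**A dominating set gives cost zero at speed 1.** Let $u_1,\dots,u_k$ dominate the graph, with repetitions allowed. Processor $p$ starts at time 1. It works continuously, except that on completing $x(i,u_p)$ units of work it waits until $t_i+1$. This applies to each check $i$ whose vertex is dominated by $u_p$.

Before this pause, its total idle time is either 1 or $u_pK+i'+1$ for some $i'<i$. This is at most $u_pK+i$, so the pause begins by time $t_i$. Every check therefore has an idle processor, and the cost is zero. Before it finishes, each processor is idle for at most $hK+H+1=D-1$ time units, so it finishes by $T-1$.

**Cost zero at speed 1 or $1+\varepsilon$ gives a dominating set.** Let $g_p(t)$ be the idle time of processor $p$ in $[0,t]$. Since $\varepsilon T=1$, the work it has completed at time $t$ lies between $t-g_p(t)$ and $t-g_p(t)+1$. In particular, $g_p(T)\le D+1$. Its *level* $\lfloor g_p(t)/K\rfloor$ is nondecreasing and lies in $\{0,\dots,h+1\}$.

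At time $t_i$, some processor $p$ is idle. Its completed work is then a task boundary in $[t_i-D-1,t_i+1]$. This range contains neither 0 nor $W$, and by (5) it contains no division point of another check. The completed work is therefore $x(i,u)$ for some $u$ that dominates the vertex of check $i$. It follows that
$$uK+i\le g_p(t_i)\le uK+i+1,$$
so $p$ has level $u$.

The levels change at most $k(h+1)$ times in total. In some round, no level changes between the first and the last check. The levels in that round that belong to $\{1,\dots,h\}$ form a dominating set of size at most $k$.

An algorithm of either kind in the theorem thus returns cost zero exactly when the dominating set exists. As $P=k$, part 1 follows.

**Construction with communications.** Choose the smallest $P$ with $P(P-1)\ge k$, so that $P^2=O(k)$. We move the $k$ chains to $k$ distinct links and keep the deadline $T$.

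Let each chain have $q$ tasks. Every processor runs a unit-length source task, followed by $q$ unit-length receiving tasks. On each chosen link, the $j$-th message goes from the source task of the sender to the $j$-th receiving task of the recipient. Its duration is the length of the $j$-th task of the chain.

Give links working power $P+1$ and processors working power 1, with all idle powers zero. Replace each budget $\mathcal G$ by $(P+1)\mathcal G+P$. The rate is then zero exactly when at most $\mathcal G$ links are active. The argument above, applied to the links, turns any zero-cost schedule into a dominating set.

Conversely, any integer schedule of the chains within $[1,T-1]$ extends to the new instance. Run all source tasks in $[0,1[$. Start all $j$-th receiving tasks when the last of the $k$ messages with index $j$ ends. These times are strictly increasing integers and at most $T-1$, so the extension is valid.

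Running the chains from time 1 without pauses shows that the instance is always feasible. The schedule built above from a dominating set also lies within $[1,T-1]$, and its extension has cost zero. Since an exponent $o(P^2)$ is $o(k)$, part 2 follows. ∎
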